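# On the Exact Order of the Memorization Capacity of Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kajitsuka and Sato determined, up to logarithmic factors, how many parameters a Transformer needs to memorize $N$ well-separated sequences of length $n$. Their constructions use $O(\sqrt{N\log N})$ parameters for next-token prediction and $O(\sqrt{nN\log(nN)})$ for sequence-to-sequence prediction. Under the same assumptions and with the same width, we reduce these bounds to

$$O\Big(\sqrt{N\log C/\log(2k)}\Big)\qquad\text{and}\qquad O\Big(\sqrt{nN\log C/\log(2n)}\Big),$$

where $C$ is the number of classes and $k\ge1$ is the least number of distinct tokens in a sequence. The first bound is optimal up to a constant in the worst case. For fixed $C$, the second is $o(\sqrt{nN})$ whenever $n\to\infty$, which answers the open problem of Kajitsuka and Sato. When $k\ge N^{\Omega(1)}$, respectively $n\ge N^{\Omega(1)}$, both bounds are optimal up to constants for hardmax attention and for softmax attention with exponentially bounded real weights. In these regimes, a single averaging layer provably cannot attain the optimum.

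## 1 Introduction

Transformers (Vaswani et al., 2017) can store large amounts of training data in their weights. A basic measure of how efficiently they do so is their **memorization capacity**: the least number of parameters with which they can fit arbitrary labels on a given number of inputs.

Kajitsuka & Sato (2025) showed that this number is $\sqrt N$ up to logarithmic factors when each of $N$ sequences carries one label. When all $n$ tokens of each sequence carry labels, they proved an upper bound of $\tilde O(\sqrt{nN})$ and a nearly matching lower bound for hardmax attention. They asked whether a softmax Transformer can succeed with $o(\sqrt{nN})$ parameters. Their constructions use attention once, to take an average, and leave the rest to feed-forward layers.

Whether attention can save parameters is therefore decided by the logarithmic factors in their bounds. This paper determines those factors in the main regimes. For a fixed number of classes, we show that $O(\sqrt N)$ parameters always suffice for next-token prediction, which matches the known lower bound. If every sequence contains at least $k$ distinct tokens, the number drops to $O(\sqrt{N/\log(2k)})$. Longer and more varied inputs thus make memorization cheaper.

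In the sequence-to-sequence setting we obtain $O(\sqrt{nN/\log(2n)})$ with no assumption on the number of distinct tokens, so the answer to the question above is yes. We complement these constructions with a lower bound for softmax attention and with a sharp trade-off between the number of parameters and the number of hard attention layers.

## 2 Related Work

### Memorization capacity

The subject goes back to work on threshold networks by Cover (1965) and Baum (1988). Without enough separation between the inputs, $\Omega(N)$ parameters are needed (Sontag, 1997; Siegel, 2023). For polynomially separated inputs, Park et al. (2021) gave ReLU networks with $\tilde O(N^{2/3})$ parameters. Vardi et al. (2022) reduced this to $O(\sqrt{N\log N})$, using the bit extraction technique of Bartlett et al. (1998; 2019).

Yang & Yang (2026) extended that construction to adjustable width and depth. At constant width their bound is again $O(\sqrt{N\log N})$. They also proved a lower bound of order $\min\{N,\log\delta^{-1}+\sqrt{N\log C}\}$ for ReLU networks on $\delta$-separated data.

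Our construction borrows three tools from the theory of data structures: universal hashing (Carter & Wegman, 1979), polynomial fingerprints (Karp & Rabin, 1987; Lipton, 1989), and retrieval structures that store no keys and pass collisions on to a further level (Müller et al., 2014).

**Table 1.** Parameter counts for binary labels and polynomially separated tokens, omitting the additive term $d$. A star indicates real weights of magnitude at most $2^{(nN)^{O(1)}}$.

| Paper | Setting | Upper bound | Lower bound |
|---|---|---|---|
| Kim et al. (2023) | seq-to-seq | $\tilde O(n+\sqrt{nN})$ | – |
| Kajitsuka & Sato (2025) | next-token | $O(\sqrt{N\log N})$ | $\Omega(\sqrt N)$ for $k=1$ |
| | seq-to-seq | $O(\sqrt{nN\log(nN)})$ | $\Omega(\sqrt{nN/\log(nN)})$, hardmax |
| **This paper** | next-token | $O(\sqrt{N/\log(2k)})$ | $\Omega(\sqrt{N/\log N})$ for all $k$, softmax\* |
| | seq-to-seq | $O(\sqrt{nN/\log(2n)})$ | $\Omega(\sqrt{nN/\log(nN)})$, softmax\* |

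### Expressivity of Transformers

Yun et al. (2020) introduced contextual mappings, which give each token an identifier of its context. These underlie the memorization results of Kim et al. (2023) and Kajitsuka & Sato (2024; 2025). One-layer models were also studied by Mahdavi et al. (2024) and Madden et al. (2025). Table 1 compares the results that are closest to ours.

The closest work in technique is that of Yang, Srebro & Li (2026). For hard attention Transformers with $W$ parameters and depth $L$, they bounded the VC dimension between $\Omega(WL\log(nW/L))$ and $O(WL\log(nW))$. Their construction reads about $\log n$ bits of a stored number in each layer by maximizing a quadratic attention score, and we use this device in Lemmas A.2 and B.4. Their result concerns one specially designed input set, in which the context positions list all possible digits, and it gives no upper bound for a prescribed dataset. We have to create such a list from arbitrary tokens, address the stored labels from arbitrary contexts, and handle the sequences in which the list is incomplete.

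For a fixed softmax architecture with unrestricted real weights, Dooley et al. (2026) proved a VC dimension bound of $O(n^4)$. This dependence on $n$ is too large to give the lower bounds needed here. We instead use rational approximation, which Telgarsky (2017) applied to ReLU networks on the basis of a theorem of Newman (1964).

## 3 Preliminaries

### 3.1 Notation

We write $[a]=\{1,\dots,a\}$ and $\langle a\rangle=\{0,\dots,a-1\}$, and $\log$ has base two. The relation $f\lesssim g$ means that $f$ is at most an absolute constant times $g$. Under a hypothesis such as $n=N^{O(1)}$, the constants in the conclusion may depend on the exponent.

The ReLU function is $\sigma_R$, the column-wise softmax is $\sigma_S$, and the column-wise hardmax is $\sigma_H$. Hardmax spreads unit mass equally over the largest entries of a column. There are $N$ inputs $X^{(1)},\dots,X^{(N)}\in\mathbb R^{d\times n}$, whose columns are the tokens, and $C\ge2$ classes.

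### 3.2 Transformer block

We use the model of Kajitsuka & Sato (2025). A block acts on $Z\in\mathbb R^{m\times n}$ first by an attention layer,

$$Z\mapsto Z+\sum_{a=1}^HW_a^{(O)}W_a^{(V)}Z\,\sigma\Big[(W_a^{(K)}Z)^\top(W_a^{(Q)}Z)\Big],\qquad\sigma\in\{\sigma_S,\sigma_H\},$$

with $W_a^{(V)},W_a^{(K)},W_a^{(Q)}\in\mathbb R^{s\times m}$ and $W_a^{(O)}\in\mathbb R^{m\times s}$. It then applies to each column a feed-forward layer with $q$ hidden units,

$$z\mapsto z+W^{(2)}\sigma_R[W^{(1)}z+b^{(1)}]+b^{(2)}.$$

A Transformer $\mathcal N:\mathbb R^{d\times n}\to\mathbb R^n$ consists of a token-wise linear map $\mathcal E_{\rm in}:\mathbb R^d\to\mathbb R^m$, then $L$ blocks, then a token-wise linear map $\mathcal E_{\rm out}:\mathbb R^m\to\mathbb R$. Its **depth** is $L$ and its **width** is $\max(m,sH,q)$.

A block may omit its attention layer. If $A$ blocks keep it, the number of parameters is

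$$W=m(d+1)+4msHA+(2mq+m+q)L.$$

At constant width $W=O(d+L)$, and this remains true if the omitted layers are restored with zero weights.

### 3.3 Bit complexity

As in Vardi et al. (2022), the **bit complexity** of a model is the largest number of bits needed for one of its parameters. All parameters in our constructions are integers. The forward pass uses exact real arithmetic.

## 4 Memorization Capacity of Transformers

Section 4.1 defines the problem. Sections 4.2 and 4.3 give upper and lower bounds in the two settings. Full proofs are in Appendix B.

### 4.1 Problem setting

Our upper bounds use the separation condition of earlier work.

**Assumption 4.1 (Token-wise separatedness).** For some $r\ge1\ge\delta>0$, every token in the dataset has Euclidean norm at most $r$, and any two unequal tokens are at distance at least $\delta$.

**Definition 4.1.** A *position* is a pair $(i,j)\in[N]\times[n]$. Its *context* consists of the token $X^{(i)}_{:,j}$ and the multiset of all tokens of $X^{(i)}$. A labeling of a set of positions by elements of $[C]$ is *consistent* if equal contexts receive equal labels. The *diversity* of a sequence is its number of distinct tokens.

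By permutation equivariance, the output $\mathcal N(X^{(i)})_j$ depends only on the context of $(i,j)$, so consistency is necessary. We say that an architecture **shatters** $M$ positions if each of their $C^M$ labelings is output exactly for some choice of parameters.

### 4.2 Next-token prediction setting

#### 4.2.1 Upper bound

In this setting only the last position of each sequence is labeled.

**Theorem 4.1 (Next-token prediction).** *Let $X^{(1)},\dots,X^{(N)}$ satisfy Assumption 4.1 and have diversity at least $k\ge1$. Let $y^{(1)},\dots,y^{(N)}\in[C]$ be consistent labels of their last positions. If $n,d,C,r/\delta=N^{O(1)}$, then there is a Transformer $\mathcal N$ of width $14$ and depth*

$$O\left(\sqrt{\frac{N\log C}{\log(2k)}}\right)$$

*such that $\mathcal N(X^{(i)})_n=y^{(i)}$ for all $i$. The same weights work for softmax and hardmax. For $k=1$, the model has a single attention layer, which takes an average.*

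Every dataset satisfies the hypothesis with $k=1$. For fixed $C$, this case already removes the factor $\sqrt{\log N}$ from Theorem 4.1 of Kajitsuka & Sato (2025). When $k\ge N^{\Omega(1)}$, the saving is a factor of order $\log N$. If a positional encoding makes the tokens of each sequence distinct, then $k=n$.

**Remark 4.1 (Other regimes).** Without the polynomial growth assumptions, the depth increases by an additive $O(\log^2(nNCdr/\delta))$; see Theorem B.1. Since $\log^2d\lesssim d$, the parameter bound $O(d+\sqrt{N\log C/\log(2k)})$ needs no assumption on $d$.

#### 4.2.2 Proof outline of Theorem 4.1

The earlier construction stores order $\log N$ bits per example, both to identify the sequences and to locate their labels. It then reads these bits one at a time. We change all three parts.

1. **Contexts are identified with polylogarithmically many parameters.** Each token computes an integer id $u$ and then $g^u\bmod p$, for a suitable prime $p$ and residue $g$. The sum of these numbers identifies the multiset of tokens. This gives a contextual mapping of depth $O(\log^2N)$, in place of $\tilde O(\sqrt N)$ (Lemma B.2).

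2. **Only labels are stored.** Context ids are hashed into a table of linear size. A cell hit by exactly one id holds its label, and colliding ids move on to a smaller table. Together the tables contain $O(N\log C)$ bits (Lemma B.6).

3. **The tokens of the input serve as a list of digits.** Each token is hashed to a *mark* in $\langle K\rangle$, where $K=k^{\Theta(1)}$. In all but a fraction $2/K$ of the sequences, every possible mark occurs. In those sequences, one attention layer reads a whole base-$K$ digit of a stored integer. The network detects the exceptional sequences and treats them separately (Lemmas B.3 and B.4).

If the tables are cut into integers of $B$ bits, selecting the right integer takes $O(N\log C/B)$ blocks and reading it takes $O(B/\log K)$ blocks. Balancing these terms gives the theorem.

#### 4.2.3 Lower bound

We begin with the total number of bits.

**Remark 4.2 (Optimality in bit counts).** Under the hypotheses of Theorem 4.1, let $\log N\le B\le\sqrt{N\log C\log(2k)}$. Theorem B.1 gives a model with $O(d+N\log C/B)$ parameters of $O(B)$ bits each. Realizing $C^N$ labelings requires $\Omega(N\log C)$ bits in total. The construction is therefore optimal up to a constant at each of these precisions, for every $k$.

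The next theorem allows real parameters of unlimited precision. It applies to any set of positions, so we can also use it in Section 4.3.

**Theorem 4.2 (Lower bound).** *Suppose that an architecture with depth $L$, $A$ attention layers and $W\le M/2$ parameters shatters $M$ positions.*

*(a) If all sequences have diversity one, then $M\log C\lesssim W^2$, for both softmax and hardmax.*

*(b) For hardmax, $M\log C\lesssim W^2+(A+1)W\log(2nM)$.*

*(c) For softmax, suppose that all input entries and all parameters used in the shattering have absolute value at most $2^\Lambda$, where $\Lambda\ge1$. Then $M\log C\lesssim WL\log(2nM\Lambda)$.*

Part (a) is the multiclass version of Theorem 4.2 of Kajitsuka & Sato (2025); compare the feed-forward bound of Yang & Yang (2026). Part (b) refines the known hardmax lower bound by charging the logarithm only to attention layers. Part (c) treats softmax.

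We call weights **exponentially bounded** if their absolute values are at most $2^{(nN)^a}$ for a fixed $a\ge1$. Our constructions meet this condition for all large datasets.

**Corollary 4.1 (Optimal size).** *Under the hypotheses of Theorem 4.1, suppose that the $N$ last positions have distinct contexts and that $d=O(\sqrt{N/\log N})$. The least number of parameters needed to shatter these positions is*

1. *$\Theta(\sqrt{N\log C})$ if all sequences have diversity one, for softmax or hardmax with unrestricted weights;*
2. *$\Theta(\sqrt{N\log C/\log N})$ if $k\ge N^{\Omega(1)}$, for hardmax and for softmax with exponentially bounded weights.*

The first case is the worst case over all datasets. Both statements hold for every input set of the stated kind. In the second case, we can also say how much attention is needed.

**Corollary 4.2 (Number of attention layers).** *In case 2 of Corollary 4.1, put $I=N\log C$. Among hardmax architectures with at most $A\ge1$ attention layers, the least number of parameters is*

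$$\Theta\left(\sqrt{\frac I{\log N}}+\min\left\{\sqrt I,\ \frac I{A\log N}\right\}\right).$$

Averaging is a special case of hard attention. A single averaging layer, which Kajitsuka & Sato (2025) showed to be optimal up to logarithmic factors, thus loses a factor $\Theta(\sqrt{\log N})$. **On diverse inputs, a hardmax Transformer of optimal size must use attention in a constant fraction of its blocks.**

### 4.3 Sequence-to-sequence prediction setting

Now all $nN$ positions are labeled. A sequence of low diversity offers few marks, but by consistency it also has few independent labels. For this reason no diversity assumption is needed.

**Theorem 4.3 (Seq-to-seq prediction).** *Let $X^{(1)},\dots,X^{(N)}$ satisfy Assumption 4.1, and let $y^{(1)},\dots,y^{(N)}\in[C]^n$ be consistent labels. If $d,C,r/\delta=(nN)^{O(1)}$, then there is a Transformer $\mathcal N$ of width $14$ and depth*

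$$O\left(\sqrt{\frac{nN\log C}{\log(2n)}}\right)$$

*such that $\mathcal N(X^{(i)})=y^{(i)}$ for all $i$. The same weights work for softmax and hardmax.*

This answers the open problem of Kajitsuka & Sato (2025). For fixed $d$ and $C$, a softmax Transformer with $o(\sqrt{nN})$ parameters memorizes every such dataset as soon as $n\to\infty$, however slowly. The condition $n\to\infty$ is also necessary, because $N$ distinct sequences of diversity one already require $\Omega(\sqrt N)$ parameters.

**Corollary 4.3 (Lower bound).** *Under the hypotheses of Theorem 4.3, suppose that all $nN$ contexts are distinct. Shattering all positions with hardmax, or with softmax and exponentially bounded weights, requires $\Omega(\sqrt{nN\log C/\log(nN)})$ parameters. If also $N=n^{O(1)}$ and $d=O(\sqrt{nN/\log n})$, the least number of parameters in both models is*

$$\Theta\Big(\sqrt{nN\log C/\log n}\Big).$$

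By Theorem 4.2(b), a bounded number of averaging layers forces $\Omega(\sqrt{nN\log C})$ parameters on these inputs. The saving in Theorem 4.3 therefore depends on using attention repeatedly.

Two questions remain.

**Open Problem.** For $1<k\le N^{o(1)}$, our next-token bounds differ by a factor $\sqrt{\log N/\log k}$, and the seq-to-seq bounds have the same gap with $n$ in place of $k$. Which side is tight? Also, how much can softmax gain from weights that are not exponentially bounded?

## 5 Conclusions

We showed that the worst-case memorization capacity of Transformers for next-token prediction is $\Theta(\sqrt{N\log C})$, and that sequences with $k$ distinct tokens allow a further saving of a factor $\sqrt{\log(2k)}$. For seq-to-seq prediction, $O(\sqrt{nN\log C/\log(2n)})$ parameters always suffice. For sequences of polynomial diversity these savings are the largest possible, both for hardmax and for softmax with exponentially bounded weights.

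Identifying contexts takes only polylogarithmic depth. Almost all parameters go to storing and reading the labels, and attention reduces that cost by using the other tokens of the input to read many bits at once.

## A Definition of Register Programs

We take $m=14$, $H=1$, $s=2$ and $q=6$, and call the coordinates of a token's hidden state $z$ its *registers*. Seven registers are reserved for quantities named $1,\chi,h,h^2,\varphi,y_1,y_2$, the first of which is set to one at the start. The other seven are scratch space.

A *program* is a list of steps executed by all tokens simultaneously. Each step is one block, of one of the following kinds. All affine forms $\ell_i$ below have integer coefficients.

**Instruction.** This is an assignment

$$z_a\leftarrow\ell_0(z)+\sum_{i=1}^4c_i\,\sigma_R[\ell_i(z)],\qquad c_i\in\mathbb Z.$$

A feed-forward layer implements it, with two further units computing $\ell_0(z)-z_a=\sigma_R[\ell_0(z)-z_a]-\sigma_R[z_a-\ell_0(z)]$.

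**Summation.** This adds to one register the sum of another register over the sequence. We set the key and query matrices to zero, so that softmax and hardmax both give weights $1/n$, and put a factor $n$ in $W^{(O)}$.

**Selection.** Suppose that every token holds a mark $h\in\langle K\rangle$ and its square. Use the key $(h,h^2)$, the query $\beta(\ell_1(z),\ell_2(z))$ for a positive integer $\beta$, and the value $h$. The result is added to a register $t$. A token in state $z$ gives the score $\beta\psi(\xi)$ to each token with mark $\xi$, where

$$\psi(\xi)=\ell_1(z)\,\xi+\ell_2(z)\,\xi^2.$$

The last two kinds are *attention steps*. Their feed-forward weights are zero, and we always clear their target register with a preceding instruction.

We use the function $\mathrm{st}(t)=\sigma_R[t+1]-\sigma_R[t]$, which equals $1$ for $t\ge0$ and $0$ for $t\le-1$. We also use $|t|=\sigma_R[t]+\sigma_R[-t]$ and

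$$\sigma_R[v-U(1-b)]=bv\qquad(b\in\{0,1\},\ 0\le v\le U).\tag{1}$$

**Lemma A.1 (Division).** *Let $p,\rho\ge1$ be integers. Using two registers, $2\rho+1$ instructions of bit complexity $O(\rho+\log p)$ compute the quotient $\lfloor v/p\rfloor$ and the remainder $v-p\lfloor v/p\rfloor$ of any real $v\in[0,2^\rho p)$ whose remainder is at most $p-1$. This includes all integers in that range.*

*Proof.* Set $a\leftarrow0$. For $i=\rho-1,\dots,0$, execute

$$a\leftarrow a+2^i\,\mathrm{st}(v-2^ip),\qquad v\leftarrow v-2^ip\,\mathrm{st}(v-2^ip).$$

The remainder of $v$ never changes, so the argument of $\mathrm{st}$ never lies in $(-1,0)$. Every comparison is therefore exact, and the program performs binary long division. ∎

**Lemma A.2 (Selection).** *A selection always returns $t\in[0,K-1]$. Suppose that a mark $\xi^*$ occurs in the sequence and that $\psi(\xi^*)\ge\psi(\xi)+1/2$ for every other mark $\xi$ that occurs. Then $|t-\xi^*|\le nK2^{-\beta/2}$.*

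*Proof.* The result is a convex combination of marks. Under hardmax it equals $\xi^*$. Under softmax, each token with a different mark has weight at most $\exp(-\beta/2)$. ∎

## B Proof of Main Results

Until the end of Section B.1, the inputs satisfy Assumption 4.1 and

$$R=2nNCdr/\delta.$$

Claims about programs refer to these $N$ inputs only. We fix a set $Q$ of $M\ge1$ positions. For $k\in[n]$, let $M_k$ be the number of positions of $Q$ that lie in sequences of diversity less than $k$.

Lemmas B.1–B.3 compute ids and marks. Lemmas B.4–B.6 store and retrieve the labels. The first lemma is an integer version of the random projection of Park et al. (2021).

**Lemma B.1 (Token ids).** *For some $\rho=O(\log R)$, the map $\mathcal E_{\rm in}$ and $O(\log R)$ instructions, all of bit complexity $O(\log R)$, compute an injective map $u$ from the set of tokens to $\langle2^\rho\rangle$.*

*Proof.* Let $V\le nN$ be the number of distinct tokens, and put $J=\lceil3V^2\sqrt d/\delta\rceil$. Draw $v$ uniformly from $[J]^d$.

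Two distinct tokens $x,x'$ differ by at least $\delta/\sqrt d$ in some coordinate. Given the other entries of $v$, at most $2\sqrt d/\delta+1\le3\sqrt d/\delta$ values of the corresponding entry give $|v^\top(x-x')|<1$. This event thus has probability at most $V^{-2}$. By a union bound, we can fix $v$ with $|v^\top(x-x')|\ge1$ for all distinct tokens. Let $\mathcal E_{\rm in}$ write $v^\top x$ in one register and zero in the others.

Put $U=\lceil J\sqrt d\,r\rceil$, so that $|v^\top x|\le U$, and put $G=V+1$. For each token, at most one $j\in\langle G\rangle$ makes the remainder of

$$t(x)=G(v^\top x+U)+j$$

modulo $G$ exceed $G-1$. Choose a $j$ for which this happens at no token. Lemma A.1 then computes $u(x)=\lfloor t(x)/G\rfloor\in\langle2U+1\rangle$. The numbers $t(x)/G$ are at least one apart, so $u$ is injective. Take $\rho=\lceil\log(2U+1)\rceil$. ∎

We keep $u$ in the register $y_1$ until the ids and marks have been computed. By Bertrand's postulate, fix a prime $p$ with $nN^22^\rho<p\le2nN^22^\rho$.

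**Lemma B.2 (Context ids).** *One summation and $O(\log^2R)$ instructions, of bit complexity $O(\log R)$, compute at each position an integer $\chi\in\langle2^\rho np\rangle$. Two positions receive the same $\chi$ if and only if their contexts agree.*

*Proof.* Define polynomials over $\mathbb F_p$ by

$$P_i(g)=\sum_{j=1}^ng^{u(X^{(i)}_{:,j})}.$$

The coefficients of $P_i$ are the multiplicities of the tokens, which are less than $p$. Different multisets therefore give different polynomials, all of degree less than $2^\rho$. The nonzero differences $P_i-P_{i'}$ have fewer than $N^22^\rho<p$ roots in total. Fix $g\in\langle p\rangle$ that is not one of these roots, and let $g_i=g^{2^i}\bmod p$.

Set $w\leftarrow u$ and $f\leftarrow1$. For $i=\rho-1,\dots,0$, execute

$$b\leftarrow\mathrm{st}(w-2^i),\qquad w\leftarrow w-2^ib,\qquad f\leftarrow f+(g_i-1)\,\sigma_R[f-p(1-b)],$$

and then reduce $f<p^2$ modulo $p$ by Lemma A.1. By (1), round $i$ multiplies $f$ by $g_i$ exactly when bit $i$ of $u$ is one. After $O(\rho\log p)$ instructions, we have $f=g^u\bmod p$.

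A summation gives every token of $X^{(i)}$ the sum $\Sigma_i\in\langle np\rangle$ of these values. It depends only on the multiset, and it distinguishes the multisets because $\Sigma_i\equiv P_i(g)\pmod p$. Set $\chi\leftarrow2^\rho\Sigma_i+u$. ∎

Given marks in $\langle K\rangle$, call a sequence **complete** if every element of $\langle K\rangle$ is the mark of one of its tokens.

**Lemma B.3 (Marks).** *Let $K\ge2$ and $K^3\le k\le n$. A program with $O(\log R)$ steps, two of them attention steps, and bit complexity $O(\log R)$ computes a mark $h\in\langle K\rangle$, its square, and a flag $\varphi$, such that:*

1. *at most $M_k+2M/K$ positions of $Q$ lie in incomplete sequences;*
2. *$\varphi=1$ at every token of a complete sequence, and $\varphi=0$ at all other tokens.*

*Proof.* Draw $\alpha,\gamma$ independently and uniformly from $\langle p\rangle$, and let

$$h=((\alpha u+\gamma)\bmod p)\bmod K.$$

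Marks of distinct tokens are pairwise independent. Each value has probability at least $\lfloor p/K\rfloor/p\ge1/(2K)$.

Consider a sequence of diversity at least $k$. The number of its distinct tokens with a given mark has mean at least $k/(2K)$ and variance at most its mean. By Chebyshev's inequality, this number is zero with probability at most $2K/k$. The sequence is therefore incomplete with probability at most $2K^2/k\le2/K$. By linearity of expectation, some choice of $\alpha,\gamma$ satisfies the first claim.

Two divisions compute $h$. To obtain $h^2$, extract the bits $b_i$ of a copy of $h$ one at a time, as in Lemma B.2, and accumulate $2^ib_ih$ using (1).

For the flag, each token computes $\xi_0=(h+1)\bmod K$ and performs a selection with $\beta=2\lceil\log(4nK)\rceil$ and

$$\psi(\xi)=(4\xi_0+1)\xi-2\xi^2=-2\left(\xi-\xi_0-\tfrac14\right)^2+2\left(\xi_0+\tfrac14\right)^2.$$

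On the integers, $\psi$ is injective, integer-valued and largest at $\xi_0$. By Lemma A.2, the result $t$ is within $1/4$ of a mark, and that mark is $\xi_0$ exactly when $\xi_0$ occurs in the sequence. Hence $\mathrm{st}(4|t-\xi_0|-2)$, which takes two instructions, equals $0$ if $\xi_0$ occurs and $1$ otherwise.

Let $\Sigma$ be the sum of these indicators over the sequence, and set $\varphi\leftarrow\mathrm{st}(-\Sigma)$. We have $\Sigma=0$ exactly when the set of marks is closed under adding one modulo $K$. Since this set is nonempty, that is equivalent to completeness. ∎

The next three lemmas hold in each of two modes.

- In **plain mode**, we put $\kappa=1$ and $K=2$. No attention is used, and the claims hold in every sequence.
- In **attention mode**, $\kappa$ is a power of two and the marks of Lemma B.3 are available with $K=2^\kappa$. The claims hold in every complete sequence.

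From now on, attention reads only the registers $h$ and $h^2$ of other tokens, and these registers never change. The computations at different tokens therefore do not interfere.

**Lemma B.4 (Digit extraction).** *Let $\omega$ be a positive multiple of $\kappa$, and let $D\ge1$ be an integer. There is a program that, given*

$$w=\sum_{i\in\langle D\rangle}w_i2^{\omega i}\quad(w_i\in\langle2^\omega\rangle)\qquad\text{and}\qquad b\in\langle D\rangle,$$

*replaces $w$ by exactly $w_b$. It has $O(\omega D/\kappa+\omega)$ steps, at most $\omega D/\kappa$ attention steps, and bit complexity $O(\omega D+\log R)$. It uses five scratch registers, including $w$ and $b$.*

*Proof.* Put $\nu=\omega/\kappa$, and write the input as $\sum_{j<\nu D}\xi_jK^j$ with $\xi_j\in\langle K\rangle$. Set $o\leftarrow0$. For $j=\nu D-1,\dots,0$, do the following.

1. In plain mode, set $t\leftarrow\mathrm{st}(w-2^j)$. In attention mode, obtain $t$ by a selection with
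$$\psi(\xi)=(2w+1-K^j)\xi-K^j\xi^2,\qquad\beta=2\big(\omega D+2+\lceil\log(nK)\rceil\big).$$
2. Set $w\leftarrow w-K^jt$.
3. Set $t'\leftarrow|b-\lfloor j/\nu\rfloor|$ and then $o\leftarrow o+K^{j\bmod\nu}\sigma_R[t-Kt']$.

We claim that $|t-\xi_j|\le\eta:=2^{-\omega D-2}$ in round $j$. In plain mode, $t=\xi_j$ exactly. In attention mode, suppose that the claim holds in all earlier rounds. At the start of round $j$, the register $w$ then differs from $\sum_{i\le j}\xi_iK^i$ by at most $\eta\sum_{i<\nu D}K^i\le1/4$. Consequently,

$$\xi_jK^j-\tfrac14\le w\le(\xi_j+1)K^j-\tfrac34.$$

The increment $\psi(\xi)-\psi(\xi-1)=2w+1-2\xi K^j$ is thus at least $1/2$ for $\xi\le\xi_j$ and at most $-1/2$ for $\xi\ge\xi_j+1$. The mark $\xi_j$ occurs because the sequence is complete. Lemma A.2 proves the claim.

Since $0\le t\le K-1$, the term $\sigma_R[t-Kt']$ equals $t$ if $\lfloor j/\nu\rfloor=b$ and vanishes otherwise. At the end we therefore have $|o-w_b|\le\eta2^\omega\le1/4$, so $4o+1\in[4w_b,4w_b+2]$. Dividing this number by four with Lemma A.1 gives the exact quotient $w_b$ in $O(\omega)$ instructions. ∎

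Let $c$ be the least power of two with $2^c>C$. Then $c\lesssim\log C$.

**Lemma B.5 (Table lookup).** *Let $T:\langle S\rangle\to\{0,\dots,C\}$ with $1\le S\le2nN$, and let $B>0$. A program using seven scratch registers computes $T(x)$ from $x\in\langle S\rangle$ in*

$$O(Sc/B+B/\kappa+\log R)$$

*steps. It has $O(B/\kappa+\log R)$ attention steps and bit complexity $O(B+\log R)$.*

*Proof.* Put $\omega=\max(c,\kappa)=O(\log R)$. Both $c$ and $\kappa$ divide $\omega$, because they are powers of two. Put $D=\lceil B/\omega\rceil$, so that $B\le\omega D\le B+\omega$.

Write each entry of $T$ with $c$ bits. Concatenate $\omega/c$ consecutive entries into a word and $D$ consecutive words into a row, starting at the least significant end and padding with zeros. This gives at most $Sc/B+1$ rows $w^{(i)}\in\langle2^{\omega D}\rangle$.

Two divisions write $x=(aD+b)(\omega/c)+b'$ with $b\in\langle D\rangle$ and $b'\in\langle\omega/c\rangle$. Set $w\leftarrow0$, and for each row index $i$ execute

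$$w\leftarrow w+w^{(i)}\big(\mathrm{st}(a-i)-\mathrm{st}(a-i-1)\big).$$

Now $w=w^{(a)}$. Lemma B.4 extracts word $b$ of this row in $O(B/\kappa+\omega)$ steps. A second application, in plain mode and with fields of $c$ bits, extracts entry $b'$ of that word in $O(\omega)$ steps. The registers used are $a,b,b',w,t,t',o$. ∎

**Lemma B.6 (Retrieval).** *Let $\mathcal S$ be a set of context ids with labels in $[C]$, and let $B>0$. A program with*

$$O(|\mathcal S|c/B+B/\kappa+\log^2R)$$

*steps writes the label of $\chi$ in a register $y$ whenever $\chi\in\mathcal S$. It has $O(B/\kappa+\log^2R)$ attention steps and bit complexity $O(B+\log R)$.*

*Proof.* Fix a prime $p'$ with $2^\rho np<p'\le2^{\rho+1}np$, and put $\mathcal S_0=\mathcal S$. While $\mathcal S_j$ is nonempty, let $S_j=2|\mathcal S_j|$ and consider the random function

$$f_j(\chi)=((\alpha_j\chi+\gamma_j)\bmod p')\bmod S_j$$

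of Lemma C.1. Let $\mathcal S_{j+1}$ consist of the ids in $\mathcal S_j$ that share their value of $f_j$ with another id in $\mathcal S_j$. Its expected size is at most $|\mathcal S_j|(|\mathcal S_j|-1)/S_j<|\mathcal S_j|/2$. Fix $f_j$ with $|\mathcal S_{j+1}|\le|\mathcal S_j|/2$. The process ends after $O(\log R)$ levels.

For $\chi\in\mathcal S_j\setminus\mathcal S_{j+1}$, let $T_j(f_j(\chi))$ be the label of $\chi$. Let all other entries of $T_j$ be zero.

The program sets $y\leftarrow0$ and runs through the levels in order. At level $j$, it computes $f_j(\chi)$ by two divisions and obtains $w=T_j(f_j(\chi))$ from Lemma B.5 with $B_j=2^{-j/2}B$. It then executes

$$y\leftarrow y+\sigma_R[w-Cy].$$

This instruction copies $w$ if $y=0$ and does nothing if $y\ge1$. If $\chi\in\mathcal S_j\setminus\mathcal S_{j+1}$, then $\chi$ collides at every earlier level, so those levels return zero. Level $j$ returns its label, which is the final value of $y$.

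Since $S_j\le2^{1-j}|\mathcal S|$, the number of steps is at most a constant times

$$\sum_j\left(2^{-j/2}\,\frac{|\mathcal S|c}B+2^{-j/2}\,\frac B\kappa+\log R\right)\lesssim\frac{|\mathcal S|c}B+\frac B\kappa+\log^2R.$$

The same sum without its first term bounds the number of attention steps. ∎

### B.1 Upper bounds

The following theorem covers both settings.

**Theorem B.1.** *Let $Q$ be consistently labeled, and let $k\in[n]$ and $B\ge1$. There is a Transformer of width $14$ and depth*

$$L\lesssim\frac{M\log C}B+\frac B{\log(2k)}+\sqrt{M_k\log C}+\log^2R$$

*that outputs the label of every position in $Q$, under both softmax and hardmax. Its weights are integers of $O(B+\log R)$ bits. It has $O(B/\log(2k)+\log^2R)$ attention layers, and for $k<8$ its only attention layer takes an average. The architecture does not depend on the labels.*

*Proof.* Run the programs of Lemmas B.1 and B.2. By consistency, the label of a position in $Q$ is a function of its id $\chi$. If $k<8$, apply Lemma B.6 in plain mode to all these ids and let $\mathcal E_{\rm out}$ read the result. Since $\log(2k)<4$, the stated bounds follow.

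Now let $k\ge8$. Let $\kappa$ be the largest power of two with $8^\kappa\le k$, and put $K=2^\kappa$. Then $K^3\le k$ and $\log(2k)\le8\kappa$. Run the program of Lemma B.3. Let $\mathcal S'$ and $\mathcal S''$ be the sets of ids of the positions of $Q$ in complete and in incomplete sequences, respectively.

**Complete sequences.** Apply Lemma B.6 to $\mathcal S'$ in attention mode, with parameter $B$ and output register $y_1$. This takes $O(Mc/B+B/\kappa+\log^2R)$ steps.

**Incomplete sequences.** If $\mathcal S''$ is nonempty, apply Lemma B.6 to it in plain mode, with parameter $\min\{B,\sqrt{|\mathcal S''|c}\}$ and output register $y_2$. This takes $O(Mc/B+\sqrt{|\mathcal S''|c}+\log^2R)$ steps. By Lemma B.3, the inequality $K\ge\kappa$ and the AM–GM inequality,

$$\sqrt{|\mathcal S''|c}\le\sqrt{M_kc}+\sqrt{2Mc/\kappa}\le\sqrt{M_kc}+\frac{Mc}B+\frac B\kappa.$$

**Output.** At each position of $Q$, the correct label is in $y_1$ if $\varphi=1$ and in $y_2$ if $\varphi=0$. Clip both registers to $[0,C]$ by $y_i\leftarrow\sigma_R[y_i]-\sigma_R[y_i-C]$. By (1), the instruction

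$$y_1\leftarrow\sigma_R[y_1-C(1-\varphi)]+\sigma_R[y_2-C\varphi]$$

selects the correct one, and $\mathcal E_{\rm out}$ reads $y_1$.

Adding the step counts gives the bounds on the depth and on the number of attention layers. The bit complexity follows from the lemmas. The labels enter only through the row integers of Lemma B.5, so they do not affect the architecture. ∎

*Proof of Theorem 4.1.* Take $Q=[N]\times\{n\}$, so that $M=N$ and $M_k=0$. Apply Theorem B.1 with $B=\sqrt{N\log C\log(2k)}$. The term $\log^2R=O(\log^2N)$ is of lower order, because $\log(2k)=O(\log N)$. ∎

*Proof of Theorem 4.3.* Let $Q$ contain one position for each distinct token of each sequence. Since outputs depend only on contexts, it suffices to fit the labels on $Q$. Take $k=\lceil\sqrt n\rceil$. Then

$$M\le nN,\qquad M_k\le\sqrt n\,N\lesssim\frac{nN}{\log(2n)},\qquad\log(2k)\ge\tfrac12\log(2n).$$

Apply Theorem B.1 with $B=\sqrt{nN\log C\log(2n)}$. The term $\log^2R=O(\log^2(nN))$ is again of lower order. ∎

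Restoring the omitted attention layers and padding with zero blocks gives a single architecture, of the same order of size, for all datasets covered by either theorem.

### B.2 Lower bounds

Let $\theta\in\mathbb R^W$ be the parameter vector. We keep only the sequences that contain one of the $M$ positions. There are at most $M$ of them.

*Proof of Theorem 4.2(a) and (b).* We combine the layer-wise partition of Bartlett et al. (2019), used for hard attention by Kajitsuka & Sato (2025), with the enumeration of computation paths of Goldberg & Jerrum (1995).

Consider (b). The attention layers cut the network into $A+1$ token-wise parts. Let these contain $U_0,\dots,U_A$ ReLU units, so that $\sum_aU_a\le W$.

We successively refine a partition of $\mathbb R^W$. On each cell, all ReLU states and all hardmax matrices encountered so far will be constant, for all sequences. Each layer then raises the degree in $\theta$ by at most two. On a cell, the hidden coordinates are therefore polynomials of degree at most $4L+1$. All pre-activations, scores and outputs have degree at most $\Delta=8L+4\le12W$.

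**Token-wise parts.** Fix a cell and a token, and order the $U_a$ units of part $a$ by layer. Each assignment of on/off states to the first $j-1$ units gives one candidate polynomial for the pre-activation of unit $j$. There are fewer than $2^{U_a}$ candidates in total, and their signs determine the true states by induction on $j$. There are at most $nM$ tokens. By Lemma C.2, splitting the cell according to all these signs gives at most $(22\Delta nM2^{U_a})^W$ cells.

**Attention layers.** On a cell, the hardmax matrices, including ties, are determined by the signs of at most $n^3HM$ differences of scores. Splitting by these signs gives at most $(22\Delta n^3HM)^W$ cells. Here $H\le W$.

**Outputs.** On a final cell, a realized labeling is determined by the signs of the $MC$ polynomials $\mathcal N_\theta(X^{(i)})_j-y$, where $(i,j)$ is one of the positions and $y\in[C]$. Each cell thus contributes at most $(22\Delta MC)^W$ labelings.

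Multiplying these bounds gives

$$C^M\le2^{W^2}\,C^W\,(264\,W^2n^3M)^{(2A+2)W}.$$

Taking logarithms and using $W\le M/2$ proves (b).

For (a), all columns of a hidden state remain equal. Every column of an attention matrix sums to one, so each attention layer acts as the token-wise map $z\mapsto z+\sum_aW_a^{(O)}W_a^{(V)}z$. The whole network is a single token-wise part acting on $M$ tokens. The same count, with $A=0$ and $n=1$, gives $M\log C\lesssim W^2+W\log(2M)$. Since $\log(2M)\lesssim\sqrt M$, this implies $W\gtrsim\sqrt{M\log C}$. ∎

*Proof of Theorem 4.2(c).* We approximate the network by a rational function of $\theta$, uniformly on the box $[-2^\Lambda,2^\Lambda]^W$. Let $\|\cdot\|$ denote the largest absolute entry, and put

$$E=2^{\Lambda+1}W,\qquad\Gamma=E^{6L+3},\qquad\varepsilon=\Gamma^{-6L-1}.$$

**Size of the hidden states.** Every dimension that occurs in the network, including the number of heads, is at most $W\le E/4$. Multiplication by a weight matrix increases $\|\cdot\|$ by a factor of at most $E$. Hence $\|\mathcal E_{\rm in}(X^{(i)})\|\le E^2$, and each layer maps a state of norm at most $\zeta$, where $\zeta\ge1$, to one of norm at most $E^3\zeta$. There are at most $2L$ layers, so all hidden states have norm at most $E^{6L+2}\le\Gamma-1$.

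On $\mathcal Z=\{Z:\|Z\|\le\Gamma\}$, all pre-activations and scores are bounded by $\Gamma^3$. Every layer is also $\Gamma^3$-Lipschitz on $\mathcal Z$. For a feed-forward layer, the constant is at most $1+E^2$. For an attention layer, the scores are $2sE^2\Gamma$-Lipschitz. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, as its Jacobian $\mathrm{diag}(\pi)-\pi\pi^\top$ shows. The constant of the layer is therefore at most $1+HE^2+4HsE^4\Gamma^2\le\Gamma^3$.

**Approximation.** Replace every ReLU and every softmax by the rational map of Lemma C.4, with range $\Gamma^3$ and accuracy $\varepsilon$. On $\mathcal Z$, this changes each layer by at most $\Gamma^2\varepsilon$. As long as the modified states lie in $\mathcal Z$, the error after $l$ layers satisfies

$$\varepsilon_l\le\Gamma^3\varepsilon_{l-1}+\Gamma^2\varepsilon,\qquad\varepsilon_0=0.$$

By induction, $\varepsilon_l\le(\Gamma^{3l}-1)\varepsilon\le1/\Gamma$ for $l\le2L$, and the modified states do remain in $\mathcal Z$. The output changes by at most $E/\Gamma<1/2$.

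**Degree.** We have $\log(\Gamma^3/\varepsilon)=O(L^2(\Lambda+\log W))$. Regard a modified layer as a map $(Z,\theta)\mapsto(Z',\theta)$. It consists of a polynomial map of degree at most four, then at most $nW$ approximants side by side, then another polynomial map of degree at most four. By Lemma C.4, its degree is at most some $\Delta=(2nW\Lambda)^{O(1)}$. The modified output at each position is therefore a quotient $P(\theta)/P'(\theta)$ of polynomials of degree at most $2\Delta^{2L}$, where $P'$ has no zero on the box.

**Counting.** If the original network outputs a label, that label is the integer nearest to $P/P'$. It is determined by the signs of $P'$ and of $2P-(2y+1)P'$ for $y\in[C-1]$. Applying Lemma C.2 to these $MC$ polynomials gives

$$C^M\le(44\,\Delta^{2L}MC)^W.$$

Taking logarithms and using $W\le M/2$ proves (c). ∎

### B.3 Proofs of the corollaries

In all three corollaries $\log C=O(\log M)$. An architecture with $W>M/2$ therefore satisfies the claimed lower bounds, and we may assume $W\le M/2$.

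*Proof of Corollaries 4.1 and 4.3.* The upper bounds follow from Theorems 4.1 and 4.3 and from $W=O(d+L)$. The weights have $O(\sqrt{nN}\log(nN))$ bits, so they are exponentially bounded.

The first lower bound of Corollary 4.1 is Theorem 4.2(a). For the others, apply parts (b) and (c) with $M=N$ or $M=nN$. We have $A\le L\le W$. The input entries are at most $r\le r/\delta$ in absolute value, so we can take $\log\Lambda=O(\log(nN))$. In each case we obtain $M\log C=O(W^2\log(nN))$. ∎

*Proof of Corollary 4.2.* Theorem 4.2(b) gives $I=O(W^2+AW\log N)$, and hence $W=\Omega(\min\{\sqrt I,\,I/(A\log N)\})$. Corollary 4.1 gives $W=\Omega(\sqrt{I/\log N})$.

For the upper bound, suppose first that $A\le\sqrt I/\log N$. Theorem B.1 with $k=1$ and $B=\sqrt I$ gives $O(\sqrt I)$ parameters and one attention layer.

Otherwise, use the given $k$ and $B=\min\{\epsilon A\log N,\sqrt{I\log N}\}$ for a small constant $\epsilon>0$. The number of attention layers is $O(\epsilon A+\log^2N)$, which is at most $A$ for small $\epsilon$ and large $N$. The number of parameters is $O(I/(A\log N)+\sqrt{I/\log N})$. ∎

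## C Technical Lemmas

**Lemma C.1 (Carter & Wegman, 1979).** *Let $p$ be prime and $S\ge1$ an integer. Draw $\alpha\in[p-1]$ and $\gamma\in\langle p\rangle$ independently and uniformly. For any two distinct elements of $\langle p\rangle$, the probability that $x\mapsto((\alpha x+\gamma)\bmod p)\bmod S$ gives them the same value is at most $1/S$.*

**Lemma C.2 (Warren, 1968; Goldberg & Jerrum, 1995).** *For $J\ge W$ and $\Delta\ge1$, any $J$ real polynomials of degree at most $\Delta$ in $W$ variables attain at most $(8e\Delta J/W)^W$ sign vectors in $\{-1,0,1\}^J$.*

Listing each polynomial $W$ times gives the bound $(22\Delta J)^W$ for every $J\ge1$. This is the form used above.

We say that a rational map has degree at most $\Delta$ on a domain if its coordinates can be written over a common denominator with no zero there, and the denominator and all numerators have degree at most $\Delta$. Degrees at most add when maps are summed or placed side by side. They at most multiply under composition, as one sees by homogenizing the outer map.

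**Lemma C.3 (Newman, 1964).** *For every integer $j\ge5$, there is a rational function of degree at most $j+1$ on $[-1,1]$ that approximates $|x|$ there with uniform error at most $3\exp(-\sqrt j)$.*

**Lemma C.4 (Rational approximation).** *Let $a\ge1$ and $0<\varepsilon\le1$.*

1. *A rational function of degree $O(\log^2(2a/\varepsilon))$ approximates $\sigma_R$ on $[-a,a]$ within $\varepsilon$.*
2. *A rational map of degree $O(n^2\log^3(2na/\varepsilon))$ approximates softmax on $[-a,a]^n$ within $\varepsilon$ in the $\ell_1$ norm.*

*Proof.* The first claim follows by rescaling Lemma C.3, since $\sigma_R[x]=(x+|x|)/2$.

For the second, put $T=\ln(2n^2/\varepsilon)$. The function $\mathrm{cl}(t)=\sigma_R[t+T]-\sigma_R[t-T]-T$ clips $t$ to $[-T,T]$. Compare the softmax weight $\pi_j$ with its clipped version:

$$\pi_j=\frac1{1+\sum_{l\ne j}e^{x_l-x_j}},\qquad\bar\pi_j=\frac1{1+\sum_{l\ne j}e^{\mathrm{cl}(x_l-x_j)}}.$$

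If some $x_l-x_j$ exceeds $T$, both numbers lie in $[0,e^{-T}]$. Otherwise their denominators are at least one and differ by at most $ne^{-T}$. In either case, $|\pi_j-\bar\pi_j|\le ne^{-T}$.

By the first claim, a rational function of degree $O(\log^2(2na/\varepsilon))$ approximates $\mathrm{cl}$ on $[-2a,2a]$ within $e^{-2T-2}$. Its values lie in $[-T-1,T+1]$. On that interval the exponential is $e^{T+1}$-Lipschitz, and a Taylor polynomial of degree $O(T+1)$ approximates it within $e^{-T-1}$. Composing the two approximants gives a rational function $F$ of degree $O(\log^3(2na/\varepsilon))$ with

$$|F(t)-e^{\mathrm{cl}(t)}|\le2e^{-T-1}\le e^{-T}\qquad(|t|\le2a).$$

In particular, $F\ge0$ on this interval. Put $\tilde\pi_j=1/\big(1+\sum_{l\ne j}F(x_l-x_j)\big)$. Its denominator is at least one, so $|\tilde\pi_j-\bar\pi_j|\le ne^{-T}$. The total $\ell_1$ error is at most $2n^2e^{-T}=\varepsilon$, and the degree of $\tilde\pi$ is at most $n^2$ times that of $F$. ∎
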